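\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theo]{Remark}

\newcommand{\ca}{{\mathcal A}}
\newcommand{\cd}{{\mathcal D}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\ci}{{\mathcal I}}
\newcommand{\cj}{{\mathcal J}}
\newcommand{\cl}{{\mathcal L}}
\newcommand{\cs}{{\mathcal S}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\N}{{\mathbb N}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\e}{{\mathrm e}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\title{Maximum entropy stationary sequence with given diagonal sections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{copula, diagonal section, entropy rate, stationary sequence, extreme values, coagulation}
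\subjclass[2020]{62H05, 60G10, 60G70, 94A17}

\begin{document}

\begin{abstract}
We characterize the families of distribution functions which are the laws of the partial maxima $M_1,M_2,\ldots$ of a stationary sequence. When the marginal is uniform and all these laws are given, we express the maximal entropy rate as the integral, over the levels, of the value of a convex program. If this rate is finite, it is attained by a unique stationary sequence, whose densities we give. When only the first $d$ laws are given, we obtain a necessary and sufficient condition for the maximal rate to be finite, and its value up to an additive error $\log(4d)+2$. As an application, we determine all the limit laws of $M_n-\log(n)$ for stationary sequences, with no mixing or ergodicity required. They are the mixtures of translates of an explicit one-parameter family.
\end{abstract}

\maketitle

\section{Introduction}

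The serial dependence of a stationary sequence $X=(X_n,n\in\Z)$ with continuous marginal is carried by the copulas of the vectors $(X_1,\ldots,X_m)$; see {\sc Nelsen} \cite{nelsen} for background on copulas. If the marginal is uniform on $I=[0,1]$, the diagonal section of the $m$-th copula is
\[
\delta_m(t)=\P(M_m\leq t),\quad\text{with}\quad M_m=\max(X_1,\ldots,X_m).
\]
We keep this name and this notation for an arbitrary marginal. The functions $\delta_m$ are the basic object of extreme value theory, and in risk assessment they are often all that is known about the dependence.

The array $\delta_m(t)$ is well understood when one of its two variables is fixed. For one length $m$, the possible diagonal sections are described in {\sc Cuculescu and Theodorescu} \cite{ct}, and those of absolutely continuous copulas in {\sc Jaworski} \cite{jaworski}. {\sc Ansari} \cite{ansari} treats the law of one maximum with arbitrary marginals. For one level $t$, the sequence $m\mapsto\delta_m(t)$ is the tail of a hitting time. Its convexity goes back to {\sc Kac} \cite{kac}, and its possible scaling limits were found by {\sc Kupsa and Lacroix} \cite{kl}. Results involving both variables are mostly asymptotic. {\sc Leadbetter} \cite{leadbetter} showed that under a mixing condition only the three classical types occur as limit laws of $M_n$. Without mixing, {\sc O'Brien, Torfs and Vervaat} \cite{otv} identified the limit processes as the stationary self-similar random sup measures, and {\sc Herrmann, Hofert and Ne\v{s}lehov\'a} \cite{hhn} expressed limit laws through limits of the diagonal sections. We know of no earlier description of the possible arrays $\delta_m(t)$, nor of the limit laws they allow.

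The maximum entropy problem for one diagonal section was solved by {\sc Butucea, Delmas, Dutfoy and Fischer} \cite{bddf}, whose paper is our starting point. They proved that a copula with diagonal section $\delta$ and finite entropy exists exactly when $\int_I|\log(t-\delta(t))|\,dt<+\infty$, and they computed the optimal copula. In \cite{bddf2} they did the same for order statistics with given marginals. For time series, Markov models selected by an information criterion are studied in {\sc Sukeda and Sei} \cite{ss}.

When the data are the covariances of a stationary sequence, there is a complete theory. Herglotz's theorem says which data are possible, and the Szeg\H{o}--Kolmogorov formula gives the maximal entropy rate. The theorem of {\sc Burg} \cite{burg}, see also {\sc Choi and Cover} \cite{cc}, deals with finitely many covariances. Our aim is to prove the three corresponding results when the data are the diagonal sections.

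Theorem \ref{theo:exist} says that the $\delta_m$ come from a stationary sequence if and only if they are non-increasing and convex in $m$ and satisfy a positivity condition indexed by subadditive functions. Theorem \ref{theo:main} solves the entropy problem for a uniform marginal when all the $\delta_m$ are given. The problem splits into one convex program for each level $t$, and the optimal sequence is unique whenever its entropy rate is finite. Theorem \ref{theo:finite} gives the finiteness criterion when only $\delta_1,\ldots,\delta_d$ are given; for $d=2$ it is the criterion of \cite{bddf}.

The existence theorem also yields an extremal types theorem which needs no mixing, see Theorem \ref{theo:limit}. The limit laws of $M_n-\log(n)$, over all stationary sequences, are the mixtures of translates of the densities proportional to
\[
\min(\theta,\e^{-x})+\min(1-\theta,\e^{-x})-\min(1,\e^{-x}),\qquad \theta\in(0,1/2].
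\]

The proofs follow the gaps between the exceedances of a level. As the level rises, neighbouring gaps merge, so their frequencies solve a coagulation equation of Smoluchowski's type, see {\sc Aldous} \cite{aldous}. Several of our tools are borrowed. The genealogy of the gaps is the Cartesian tree of {\sc Vuillemin} \cite{vuillemin}. The functional we minimize is an expected log-likelihood of a jump process, as in {\sc Jacod} \cite{jacod}. Duality and interpolation for subadditive functions are familiar from {\sc Gomory and Johnson} \cite{gj}, and the construction of Section \ref{sec:exist} is a form of the cutting and stacking method of ergodic theory. The distances from a point to the nearest higher values were used by {\sc Shen} \cite{shen} for self-similar processes with stationary increments. He obtained a mixture representation for the location of the maximum, and Theorem \ref{theo:limit} is a result of the same kind for its value.

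Section \ref{sec:main} contains the notation and the four theorems. The existence theorem is proved in Section \ref{sec:exist}. In Section \ref{sec:min} we study the problem at one level and build a stationary sequence from its solutions. The other three theorems are proved in Sections \ref{sec:proof-main}, \ref{sec:proof-finite} and \ref{sec:proof-limit}. Examples are given in Section \ref{sec:ex}, and one computation is postponed to the Appendix.

\section{Main results}\label{sec:main}

A stationary sequence is a strictly stationary real sequence indexed by $\Z$, which we identify with its law. It need not be ergodic. We write $x\wedge y=\min(x,y)$. Given distribution functions $\delta_1,\delta_2,\ldots$, we set $\delta_0=1$ and, for $k\geq1$:
\[
p_k=\delta_{k-1}-2\delta_k+\delta_{k+1}.
\]
If the $\delta_m$ are the diagonal sections of $X$, then
\[
p_k(t)=\P(X_0>t,\ X_1\leq t,\ldots,X_{k-1}\leq t,\ X_k>t).
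\]
On this event we say that a gap of size $k$ at level $t$ starts at $0$.

\begin{theo}\label{theo:exist}
Let $d\in\{2,3,\ldots\}\cup\{\infty\}$ and let $\delta=(\delta_m,\ m\in\N^*,\ m\leq d)$ be distribution functions on $\R$. There exists a stationary sequence with these diagonal sections if and only if:
\begin{itemize}
\item[(i)] for every $t$, the sequence $\delta_0(t),\delta_1(t),\ldots$ is non-increasing and convex;
\item[(ii)] the function $\sum_m a_m\delta_m$ is non-decreasing for every finitely supported real family $(a_m,\ 1\leq m\leq d)$ such that $\phi(k)=\sum_m a_m(k\wedge m)$ satisfies $\phi(i+j)\leq\phi(i)+\phi(j)$ for all $i,j\in\N^*$.
\end{itemize}
\end{theo}

For finite $d$, condition (ii) amounts to finitely many inequalities; see Section \ref{sec:ex3} for $d=3$. We denote by $\cd_d$ the set of families $\delta$ which satisfy (i), (ii) and $\delta_1(t)=t$ on $I$, and by $\cs^\delta$ the set of stationary sequences with diagonal sections $\delta$. For $\delta\in\cd_d$, the function $\delta_m$ is $m$-Lipschitz and $\cs^\delta$ is weakly compact.

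Let $X$ be stationary with values in $I$. We set $\ci_n(X)=\int_{I^n}c\log(c)$ if $(X_1,\ldots,X_n)$ has a density $c$, and $\ci_n(X)=+\infty$ otherwise. This sequence is superadditive, so we can define:
\[
\ci(X)=\lim_{n\to\infty}\frac{\ci_n(X)}{n}=\sup_{n\geq1}\frac{\ci_n(X)}{n}\in[0,+\infty].
\]
The entropy rate of $X$ is $-\ci(X)$. As a supremum of weakly lower semi-continuous functionals, $\ci$ is lower semi-continuous, and so it attains its minimum on $\cs^\delta$. We use the conventions $0\log(0/y)=0$ for $y\geq0$, $x\log(x/0)=+\infty$ for $x>0$, $0\cdot\infty=0$ and $\inf\emptyset=+\infty$.

For a probability distribution $J=(J_{ij})$ on $(\N^*)^2$ and $k\geq1$, we set:
\[
g_k=\sum_{i+j=k}J_{ij}\quad\text{and}\quad \ell_k=\sum_{j\geq1}(J_{kj}+J_{jk}).
\]
If gaps of sizes $i$ and $j$ merge at rate $J_{ij}$, these are the rates of gain and loss of gaps of size $k$. For $\delta\in\cd_\infty$ and a.e. $t\in I$, let $\cl(t)$ be the value of the following problem, whose unknown is a probability distribution $J$:
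\begin{equation}
\tag{$P^\delta_t$}
\text{minimize }\sum_{i,j}J_{ij}\log\frac{J_{ij}}{p_{i+j}(t)}
\quad\text{subject to}\quad g_k-\ell_k=p_k'(t)\text{ for all }k\geq1.
\end{equation}
By Lemma \ref{lem:select}, $\cl$ is non-negative and measurable, and $(P^\delta_t)$ has a unique solution $J^\delta(t)$ when $\cl(t)<+\infty$.

We now describe the optimal sequence. Given a measurable family $(J(t),t\in I)$, we set:
\begin{equation}\label{eq:r}
r_{ij}=\frac{J_{ij}}{p_{i+j}}\ind_{\{p_{i+j}>0\}}
\quad\text{and}\quad r_k=\sum_{i+j=k}r_{ij}.
\end{equation}
For $s\in I$, we define functions $f^s_k$ on $I^{k-1}$ by induction, starting from $f^s_1=1$ on the one-point space $I^0$. If $x=(x',t,x'')$ with $t=\max(x)$, $x'\in I^{i-1}$, $x''\in I^{j-1}$ and $i+j=k$, then:
\begin{equation}\label{eq:f}
f^s_k(x)=\ind_{\{t<s\}}\,r_{ij}(t)\,\e^{-\int_t^sr_k}\,f^t_i(x')\,f^t_j(x'').
\end{equation}
In words, as the level goes down from $s$, a gap of size $i+j$ splits into gaps of sizes $i$ and $j$ at rate $r_{ij}$, and the two pieces then evolve independently. For $1\leq k\leq N$ we set:
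\[
b^N_k=\sum_{j>N-k}(J_{kj}+J_{jk})\quad\text{and}\quad
\epsilon_N=\int_I\sum_{i+j>N}J_{ij}(t)\,dt.
\]
Notice that $\epsilon_N\to0$. Finally, for $y\in I^n$:
\begin{equation}\label{eq:cn}
c^N_n(y)=\sum_{k=n+1}^N\ \sum_{a=0}^{k-1-n}\int_I ds\,b^N_k(s)\int_{I^a\times I^{k-1-n-a}}f^s_k(x',y,x'')\,dx'dx''.
\end{equation}

\begin{theo}\label{theo:main}
Let $\delta\in\cd_\infty$.
\begin{itemize}
\item[a)] We have, in $[0,+\infty]$:
\[
\min_{X\in\cs^\delta}\ci(X)=\int_I\cl(t)\,dt-1.
\]
\item[b)] If $\int_I\cl<+\infty$, the minimum is attained by a unique sequence $X^\delta$. The density of $(X^\delta_1,\ldots,X^\delta_n)$ is the a.e. non-decreasing limit, as $N\to\infty$, of the functions $c^N_n$ built from $J=J^\delta$. Its $L^1$ distance to $c^N_n$ is at most $n\epsilon_N$.
\end{itemize}
\end{theo}

Now let $d$ be finite. The data do not distinguish between the sizes $k\geq d$, so we set:
\[
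q_k=p_k\ \text{ for }k<d,\qquad q_d=\delta_{d-1}-\delta_d,\qquad i\oplus j=(i+j)\wedge d.
\]
Let $q=(q_1,\ldots,q_d)$ and let $(e_k)$ be the canonical basis of $\R^d$. For $\delta\in\cd_d$, we denote by $\cf(t)$ the set of non-negative $d\times d$ matrices $K$ such that
\[
\sum_{i,j}K_{ij}(e_{i\oplus j}-e_i-e_j)=q'(t).
\]
Since $\sum_kq_k(t)=1-t$, the entries of such a matrix sum to $1$. We define:
\[
\cj_d(\delta)=\int_I\ \min_{K\in\cf(t)}\ \sum_{i,j}K_{ij}\left|\log q_{i\oplus j}(t)\right|\,dt.
\]

\begin{theo}\label{theo:finite}
Let $2\leq d<\infty$ and $\delta\in\cd_d$.
\begin{itemize}
\item[a)] If $\cj_d(\delta)=+\infty$, then $\ci(X)=+\infty$ for all $X\in\cs^\delta$.
\item[b)] If $\cj_d(\delta)<+\infty$, then
\[
\cj_d(\delta)-\log(4d)-3\leq\min_{X\in\cs^\delta}\ci(X)\leq\cj_d(\delta)-1,
\]
and every minimizer is a Markov chain of order $d-1$.
\end{itemize}
\end{theo}

\begin{rem}
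For $d=2$ we have $\cj_2(\delta)=\int_I|\log(t-\delta_2(t))|\,dt$, and the minimizer is the Markov chain built on the bivariate copula of \cite{bddf}. We do not claim uniqueness for $3\leq d<\infty$. However, let $\delta\in\cd_\infty$ with $\int_I\cl<+\infty$, and let $X^{(d)}$ be any minimizer for its first $d$ diagonal sections. Each weak limit point of $(X^{(d)})$ lies in $\cs^\delta$ and, by lower semi-continuity, is optimal. Hence $X^{(d)}$ converges in law to $X^\delta$, and $\ci(X^{(d)})$ increases to $\ci(X^\delta)$.
\end{rem}

For $u>0$ and $x,y\in(0,+\infty]$, we set:
\begin{equation}\label{eq:w}
w_u(x,y)=x\wedge u+y\wedge u-(x+y)\wedge u=\min\big(u,x,y,(x+y-u)^+\big).
\end{equation}
Let $H(\theta)=-\theta\log(\theta)-(1-\theta)\log(1-\theta)$. For $\theta\in(0,1/2]$, a direct integration shows that
\[
h_\theta(x)=\frac{w_{\e^{-x}}(\theta,1-\theta)}{H(\theta)}
\]
is a probability density on $\R$.

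\begin{theo}\label{theo:limit}
For a probability distribution $G$ on $\R$, the following are equivalent.
\begin{itemize}
\item[a)] There exist a stationary sequence and constants $\tau_n$, with $\tau_{\lfloor nu\rfloor}-\tau_n\to\log(u)$ for all $u>0$, such that $M_n-\tau_n$ converges in law to $G$.
\item[b)] There exists a stationary sequence such that $M_n-\log(n)$ has law $G$ for every $n\geq1$.
\item[c)] There exists a probability measure $\Lambda$ on $\R\times(0,1/2]$ such that $G$ has the density $x\mapsto\int h_\theta(x-z)\,\Lambda(dz,d\theta)$.
\end{itemize}
\end{theo}

\begin{rem}
Some condition on $\tau_n$ is needed, since a constant random sequence gives any limit law with $\tau_n=0$. Other classical normalizations are reached by an increasing change of variable. For instance, the limit laws on $(0,+\infty)$ of $M_n/a_n$, with $a_n$ regularly varying of index $\gamma>0$, are the images by $x\mapsto\e^{\gamma x}$ of the laws in c). Since $\max h_\theta=\theta/H(\theta)$ increases with $\theta$, every law in Theorem \ref{theo:limit} has a density bounded by $1/\log(4)$, and $h_{1/2}$ attains this bound.
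\end{rem}

\section{Proof of Theorem \ref{theo:exist}}\label{sec:exist}

For a stationary sequence $X$, we set:
\[
L=\inf\{n\geq1;\ X_{-n}\geq X_0\}\quad\text{and}\quad R=\inf\{n\geq1;\ X_n>X_0\}.
\]
The site $0$ is the leftmost maximum of the window $\{-a,\ldots,b\}$ if and only if $a<L$ and $b<R$. There are $w_m(L,R)$ such windows of length $m$. Decomposing according to the position of the leftmost maximum and using stationarity, we get, for $\chi$ bounded and measurable:
\begin{equation}\label{eq:LR}
\E[\chi(M_m)]=\E[w_m(L,R)\,\chi(X_0)].
\end{equation}

\subsection{Necessity}
Condition (i) holds because $M_m\leq M_{m+1}$ and $p_k(t)$ is a probability. For $a$ and $\phi$ as in (ii), we have:
\begin{equation}\label{eq:defect}
\sum_ma_mw_m(i,j)=\phi(i)+\phi(j)-\phi(i+j)\geq0.
\end{equation}
This remains true for infinite $i$ or $j$, as $\phi$ is eventually constant. So (ii) follows from \eqref{eq:LR}.

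\subsection{Sufficiency}
We first take $d$ finite. By (i) we have $q\geq0$. Moreover $q(-\infty)=e_1$, $q(+\infty)=0$ and, for $m\leq d$:
\begin{equation}\label{eq:dq}
1-\delta_m=\sum_{k=1}^d(k\wedge m)\,q_k.
\end{equation}
The functions $k\mapsto k\wedge m$, $1\leq m\leq d$, form a basis of the functions on $\{1,\ldots,d\}$. Thus (ii) says that $\sum_k\phi(k)q_k$ is non-increasing whenever $\phi(i\oplus j)\leq\phi(i)+\phi(j)$ for all $i,j\leq d$.

Fix levels $-\infty=t_0<t_1<\cdots<t_n=+\infty$. By Farkas' lemma, $q(t_l)-q(t_{l-1})$ lies in the cone generated by the vectors $e_{i\oplus j}-e_i-e_j$. Since $k\oplus d=d$, there are non-negative coefficients, depending on $l$, such that:
\[
q(t_l)-q(t_{l-1})=\sum_{i,j<d}\gamma_{ij}(e_{i\oplus j}-e_i-e_j)-\sum_{k\leq d}\gamma_ke_k.
\]

A word is a finite, possibly empty, sequence of levels. Its size is its length plus one, and its class is the minimum of its size and $d$. We update a finitely supported measure on words, called the stock, so that its masses by class are $q(t_l)$ after step $l$. Initially the stock is a unit mass on the empty word. Step $l$ has two parts.
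\begin{itemize}
\item For $k=2,\ldots,d$ in this order, and for all $i,j<d$ with $i\oplus j=k$, withdraw a mass $\gamma_{ij}$ of words $x$ of class $i$ and a mass $\gamma_{ij}$ of words $y$ of class $j$. Pair them in any way, and add the words $(x,t_l,y)$ to the stock.
\item For each $k\leq d$, withdraw a mass $\gamma_k$ of words $x$ of class $k$, and set aside the sequences $(x,t_l)$, which we call cycles.
\end{itemize}
Within a step, all the additions to a class precede all the withdrawals from it. As $q(t_l)\geq0$, every withdrawal is therefore possible. The total size of the stock plus the total length of the cycles, both weighted by mass, stays equal to $1$. After step $n$ the stock is empty.

Choose a cycle with probability equal to its length times its mass, repeat it periodically, and shift it uniformly. We obtain a stationary sequence. Its gaps at level $t_l$ are filled by exactly the words which were in stock after step $l$. Hence a gap of class $k$ at level $t_l$ starts at $0$ with probability $q_k(t_l)$. Decomposing according to the last exceedance in $\{1,\ldots,m\}$ and using \eqref{eq:dq}, we get $\P(M_m>t_l)=1-\delta_m(t_l)$ for all $l$ and $m\leq d$.

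We now let the levels increase to a dense subset of $\R$. If infinitely many diagonal sections are given, we also let $d\to\infty$. Any weak limit point on the compact space $[-\infty,+\infty]^\Z$ is stationary and has the required diagonal sections. In particular it is real valued. \qed

\section{The minimization problem}\label{sec:min}

For $\delta\in\cd_\infty$, we have $\delta_k-\delta_{k+1}\to0$, and two summations give:
\begin{equation}\label{eq:dp}
1-\delta_m=\sum_{k\geq1}(k\wedge m)\,p_k.
\end{equation}
Hence $\sum_{i,j}p_{i+j}(t)=\sum_k(k-1)p_k(t)\leq t$.

\begin{lem}\label{lem:select}
Let $\delta\in\cd_\infty$. The function $\cl$ is measurable and $\cl(t)\geq-\log(t)$. On $\{\cl<+\infty\}$, the problem $(P^\delta_t)$ has a unique solution $J^\delta(t)$, which is measurable in $t$.
\end{lem}

\begin{proof}
The objective is a relative entropy with respect to a measure of mass at most $t$. It is thus bounded below by $-\log(t)$, it is strictly convex where finite, and its sublevel sets are compact in total variation. The constraints are affine and continuous in total variation. This gives existence and uniqueness.

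Let $\cl_n(t)$ be the unconstrained infimum of the objective plus $n\sum_{k\leq n}|g_k-\ell_k-p_k'(t)|$. This infimum can be taken over the countable set of finitely supported distributions with rational entries, so $\cl_n$ is measurable. Let $J^n(t)$ be the first element of this set, in a fixed enumeration, which comes within $1/n$ of $\cl_n(t)$. By compactness, $\cl_n(t)$ increases to $\cl(t)$, and $J^n(t)\to J^\delta(t)$ if $\cl(t)<+\infty$.
\end{proof}

We call coagulation a pair $(p,J)$ with the following properties. The $p_k$, $k\geq1$, are non-negative Lipschitz functions on $I$ with $p_k(0)=\ind_{\{k=1\}}$ and $p_k(1)=0$. The $J(t)$ are probability distributions on $(\N^*)^2$, measurable in $t$. Finally, a.e.:
\begin{equation}\label{eq:coag}
p_k'=g_k-\ell_k\quad\text{for all }k\geq1.
\end{equation}
The diagonal sections of a coagulation are defined by \eqref{eq:dp}. Since $\sum_k|p_k'|\leq3$, they are distribution functions on $I$ with densities:
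\begin{equation}\label{eq:dprime}
\delta_m'=\sum_{i,j}w_m(i,j)J_{ij}.
\end{equation}
From \eqref{eq:coag} we get $\sum_{k\leq N}kp_k'=-\sum_{k\leq N}kb^N_k$ and $\sum_{k\leq N}p_k'=-\sum_{i+j\leq N}J_{ij}-\sum_{k\leq N}b^N_k$. It follows that $\sum_kkp_k\leq1$ and:
\begin{equation}\label{eq:b}
\sum_{k\leq N}k\int_Ib^N_k=1,\qquad\sum_{k\leq N}\int_Ib^N_k=\epsilon_N.
\end{equation}
The action of the coagulation and its truncations are:
\[
\ca=\int_I\sum_{i,j}J_{ij}\log\frac{J_{ij}}{p_{i+j}}-1,\qquad
\ca_N=\sum_{i+j\leq N}\int_I\Big(J_{ij}\log\frac{J_{ij}}{p_{i+j}}-J_{ij}\Big).
\]
We have $x\log(x/y)-x+y\geq0$ and $\sum_{i,j}p_{i+j}\leq1$. So $\ca_N\to\ca$ by monotone convergence, and each term of $\ca_N$ is integrable if $\ca<+\infty$.

\begin{lem}\label{lem:ode}
Let $(p,J)$ be a coagulation with $\ca<+\infty$, and let $k\geq1$.
\begin{itemize}
\item[a)] We have $g_k=\ell_k=0$ a.e. on $\{p_k=0\}$.
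\item[b)] If $p_k(s)>0$, then $f^s_k$ is a probability density.
\item[c)] For $t\in I$, we have $\int_t^1\ell_k(s)\,\e^{-\int_t^sr_k}\,ds=p_k(t)$.
\end{itemize}
\end{lem}

\begin{proof}
Almost everywhere on $\{p_k=0\}$ we have $p_k'=0$, and $g_k=0$ since the action is finite. This gives a). For $k=1$, we have $g_1=r_1=0$, so b) and c) are clear.

Let $k\geq2$, and let $(t_-,t_+)$ be a connected component of $\{p_k>0\}$; then $p_k(t_\pm)=0$. On this interval $r_k$ is locally bounded and $r_k\geq p_k'/p_k$. Therefore:
\begin{equation}\label{eq:div}
\int_{t_-}^sr_k=+\infty\quad\text{for }s\in(t_-,t_+).
\end{equation}
Hence $\int_0^sr_k(t)\e^{-\int_t^sr_k}\,dt=1$ for such $s$. By a), $p_i(t)$ and $p_j(t)$ are positive for a.e. $t$ such that $r_{ij}(t)>0$. So b) follows from \eqref{eq:f} by induction.

By a) and \eqref{eq:div}, the integrand in c) vanishes for a.e. $s$ such that $p_k$ has a zero in $[t,s]$. This proves c) if $p_k(t)=0$. If $t\in(t_-,t_+)$, it remains to integrate over $(t,t_+)$. There the integrand is the derivative of $s\mapsto-p_k(s)\e^{-\int_t^sr_k}$, which tends to $0$ at $t_+$.
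\end{proof}

\begin{prop}\label{prop:build}
Let $(p,J)$ be a coagulation with $\ca<+\infty$. There exists a stationary sequence $X$ with the same diagonal sections and $\ci(X)\leq\ca$.
\end{prop}

\begin{proof}
Fix $N$. Consider the finite measure $\Gamma=b^N_k(s)f^s_k(x)\,ds\,dx$ on the triples $(k,s,x)$ with $k\leq N$, $s\in I$ and $x\in I^{k-1}$. Take independent triples with law proportional to $\Gamma$, and write the words $x$ one after the other. Separate consecutive words by one site, which carries an independent uniform value. Let $X^N$ be the stationary version of this renewal sequence. By Lemma \ref{lem:ode} and \eqref{eq:b} we have $\int k\,d\Gamma=1$, so the triples occur with intensity $\Gamma$ per site.

Each word is produced by the successive splittings described in \eqref{eq:f}. We claim that, for $k\leq N$, the pieces of size $k$ born at level $s$ have intensity $\ell_k(s)\,ds$. Suppose this holds for some $k$. By Lemma \ref{lem:ode} c), the pieces of size $k$ present at level $t$ then have intensity $p_k(t)$. So the splittings of type $(i,j)$ with $i+j=k$ have intensity $p_k(t)r_{ij}(t)\,dt=J_{ij}(t)\,dt$. The claim now follows by downward induction on $k$, since a piece is either a whole word or comes from a larger piece, and
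\[
\ell_k=b^N_k+\sum_{j\leq N-k}(J_{kj}+J_{jk}).
\]

A splitting of type $(i,j)$ provides the maximum of $w_m(i,j)$ windows of length $m$ inside its piece. So the law of $M_m$ under $X^N$ dominates the measure $\sum_{i+j\leq N}w_m(i,j)J_{ij}(t)\,dt$. By \eqref{eq:dprime}, this law converges in total variation to $\delta_m'(t)\,dt$.

Expanding \eqref{eq:f} and using the intensities above, we get:
\[
\int\log f^s_k(x)\,d\Gamma=\sum_{i+j\leq N}\int_I\big(J_{ij}\log(r_{ij})-p_{i+j}r_{ij}\big)=\ca_N.
\]
Given the positions of the separators and the levels $s$, the words are independent with densities $f^s_k$. Relative entropy is non-negative and convex, and it decreases under projection. A word meets $\{1,\ldots,n\}$ for at most $n+N$ of its positions. Hence $\ci_n(X^N)\leq(n+N)\ca_N$, and so $\ci(X^N)\leq\ca_N$. By lower semi-continuity, any weak limit point of $(X^N)$ has the required properties.
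\end{proof}

\section{Proof of Theorem \ref{theo:main}}\label{sec:proof-main}

In the first two subsections, $X$ is a stationary sequence with uniform marginal and $\ci(X)<+\infty$.

\subsection{A lower bound for the entropy}
The finite-dimensional laws of $X$ have densities, so a.s. there are no ties. The variables $S=\sup_{n<0}X_n$ and $\sup_{n\leq0}X_n$ are ordered and have the same law, so they are a.s. equal. Thus $S$ is shift invariant and $X_0\leq S$. If $\P(X_0=S)$ were positive, Poincar\'e recurrence would produce ties. Hence $L$ is a.s. finite, and likewise $R$. We set:
\[
J_{ij}(t)=\P(L=i,R=j\mid X_0=t).
\]
By \eqref{eq:LR}, the identity \eqref{eq:dprime} holds. Its second difference in $m$ is \eqref{eq:coag}. So $(p,J)$ is a coagulation, which we call the coagulation of $X$.

A gap is an interval $(a,b)$ with integer ends such that $X_n<X_a\wedge X_b$ for $a<n<b$. It has size $k=b-a$, height $s=X_a\wedge X_b$ and content $x=(X_{a+1},\ldots,X_{b-1})$. It is a gap at level $t$ exactly when $\max(x)\leq t<s$. Two gaps are either nested or disjoint. Let $L_n,R_n$ be the variables $L,R$ seen from the site $n$. This site carries the maximum of the content of the gap $(n-L_n,n+R_n)$, and splits it into two gaps of height $X_n$. Every gap arises in this way from exactly one site, namely its end with the smaller value.

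We call $N$-blocks the maximal gaps of size at most $N$. Their closures tile the line. Their ends are the sites with $L_n+R_n>N$, which we call markers, and a given site is a marker with probability $\epsilon_N$. Let $\Gamma_N(B)$ be the probability that an $N$-block starts at $0$ with $(k,s,x)\in B$. By the previous paragraph and stationarity, the marginal of $\Gamma_N$ in $(k,s)$ is $b^N_k(s)\,ds$.

\begin{lem}\label{lem:gibbs}
For $k\leq N$, let $\kappa^s_k$ be sub-probability densities on $I^{k-1}$, measurable in $(s,x)$, such that $\log(\kappa)\in L^1(\Gamma_N)$. Then:
\[
\ci(X)\geq\int\log\kappa^s_k(x)\,d\Gamma_N-H(\epsilon_N).
\]
\end{lem}

\begin{proof}
For $n>N$ and $y\in I^n$, set:
\[
Q(y)=\sum_{A\subset\{1,\ldots,n\}}\epsilon_N^{|A|}(1-\epsilon_N)^{n-|A|}\prod\kappa^{y_a\wedge y_b}_{b-a}(y_{a+1},\ldots,y_{b-1}),
\]
where the product is over the consecutive elements $a<b$ of $A$ with $b-a\leq N$. Integrating first the coordinates outside $A$, we see that $\int Q\leq1$. Hence $\ci_n(X)\geq\E[\log Q(X_1,\ldots,X_n)]$. We bound $Q$ from below by the single term in which $A$ is the set of markers in $\{1,\ldots,n\}$. This gives:
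\[
\ci_n(X)\geq-nH(\epsilon_N)+\int(n-k)\log\kappa^s_k(x)\,d\Gamma_N.
\]
Divide by $n$ and let $n\to\infty$.
\end{proof}

\begin{prop}\label{prop:lower}
The action of the coagulation of $X$ satisfies $\ca\leq\ci(X)$.
\end{prop}

\begin{proof}
Let $r_{ij}$ be any finite non-negative measurable functions, with $r_k=\sum_{i+j=k}r_{ij}$. By induction, \eqref{eq:f} defines sub-probability densities. For an $N$-block, $\log f^s_k(x)$ is a sum of two kinds of terms. Each interior site $n$ contributes $\log r_{L_nR_n}(X_n)$. Each gap $(k',s',x')$ contained in the block, with $k'\geq2$, contributes $-\int_{\max(x')}^{s'}r_{k'}$. Every site which is not a marker, and every gap of size at most $N$, lies in exactly one $N$-block. By stationarity:
\begin{equation}\label{eq:loglik}
\int\log f^s_k(x)\,d\Gamma_N=\sum_{i+j\leq N}\int_I\big(J_{ij}\log(r_{ij})-p_{i+j}r_{ij}\big),
\end{equation}
with $\log(f)\in L^1(\Gamma_N)$, as soon as all the terms on the right are integrable.

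Let $r_{ij}(t)$ maximize $r\mapsto J_{ij}(t)\log(r)-p_{i+j}(t)r$ over $[1/C,C]$. As $C\to\infty$, the right-hand side of \eqref{eq:loglik} increases to $\ca_N$. Lemma \ref{lem:gibbs} gives $\ci(X)\geq\ca_N-H(\epsilon_N)$, and we let $N\to\infty$.
\end{proof}

\subsection{Form of the optimal solution}

\begin{prop}\label{prop:equal}
If $\ci(X)=\ca$, then for all $n$ and $N$ the law of $(X_1,\ldots,X_n)$, restricted to the event that $\{1,\ldots,n\}$ contains no end of an $N$-block, has density $c^N_n$.
\end{prop}

\begin{proof}
The action is finite, so we may use the rates \eqref{eq:r} in \eqref{eq:loglik}, whose right-hand side is then $\ca_N$. Fix $N_0$ and a bounded measurable function $\chi(k,s,x)$. Set $\bar\chi(k,s)=\int\chi(k,s,x)f^s_k(x)\,dx$ and, for $\eta\in\R$ close to $0$:
\[
\psi=\ind_{\{p_k(s)>0\}}\log\big(1+\eta(\chi-\bar\chi)\big).
\]
Let $N\geq N_0$. For $k\leq N_0$ we set $\kappa^s_k=f^s_k\e^\psi$. For $N_0<k\leq N$ we define $\kappa^s_k$ by the recursion \eqref{eq:f}, with $\kappa$ in place of $f$. By Lemma \ref{lem:ode} b), these are sub-probability densities.

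On an $N$-block, $\log(\kappa/f)$ is the sum of the values of $\psi$ on the $N_0$-blocks it contains. Lemma \ref{lem:gibbs} therefore gives:
\[
\ci(X)\geq\ca_N+\int\psi\,d\Gamma_{N_0}-H(\epsilon_N).
\]
Letting $N\to\infty$, we get $\int\psi\,d\Gamma_{N_0}\leq0$ for all small $\eta$ of either sign. By Lemma \ref{lem:ode} a), we have $p_k(s)>0$ for $\Gamma_{N_0}$-a.e. $(k,s,x)$. Differentiating at $\eta=0$, we obtain $\int(\chi-\bar\chi)\,d\Gamma_{N_0}=0$. As $\chi$ is arbitrary:
\[
\Gamma_{N_0}=b^{N_0}_k(s)f^s_k(x)\,ds\,dx.
\]
Summing over the positions and sizes of the block which contains $\{1,\ldots,n\}$ gives \eqref{eq:cn}.
\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}
Let $X\in\cs^\delta$ with $\ci(X)<+\infty$, and let $(p,J)$ be its coagulation. For a.e. $t$, $J(t)$ satisfies the constraints of $(P^\delta_t)$. By Proposition \ref{prop:lower}:
\begin{equation}\label{eq:chain}
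\ci(X)\geq\ca\geq\int_I\cl-1.
\end{equation}
Conversely, if $\int_I\cl<+\infty$, then $(p,J^\delta)$ is a coagulation with action $\int_I\cl-1$ and diagonal sections $\delta$. Proposition \ref{prop:build} completes the proof of a).

If $X$ is a minimizer and the minimum is finite, both inequalities in \eqref{eq:chain} are equalities. The second one and Lemma \ref{lem:select} give $J=J^\delta$ a.e. The first one allows us to apply Proposition \ref{prop:equal}. The events in that proposition increase with $N$ and have probability at least $1-n\epsilon_N$. This determines the law of $X$ and proves b). \qed

\section{Proof of Theorem \ref{theo:finite}}\label{sec:proof-finite}

\subsection{The lower bound}
Let $X\in\cs^\delta$ with $\ci(X)<+\infty$, and let $(p,J)$ be its coagulation. We have $\sum_{k\geq d}p_k=q_d$, and for a.e. $t$ the image of $J(t)$ by $(i,j)\mapsto(i\wedge d,j\wedge d)$ belongs to $\cf(t)$. With $m=i\wedge j$ and $0/0=0$, the numbers
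\[
\pi_{ij}=\frac{p_{i+j}}{q_{(i+j)\wedge d}}\,\frac1{2d\,m(m+1)}
\]
have sum at most $1$. So $\sum J_{ij}\log(J_{ij}/\pi_{ij})\geq0$. We integrate this inequality over $I$ and use Proposition \ref{prop:lower}. With $D=L\wedge R$, we get:
\[
\ci(X)\geq\cj_d(\delta)-\log(d)-\E\big[\log(2D(D+1))\big]-1.
\]
Since $w_m(L,R)=m$ on $\{D\geq m\}$, the identity \eqref{eq:LR} gives $\P(D\geq m)\leq1/m$. Therefore:
\[
\E\big[\log(2D(D+1))\big]\leq\log(4)+\sum_{m\geq2}\frac1m\log\frac{m+1}{m-1}\leq\log(4)+\sum_{m\geq2}\frac2{m(m-1)}=\log(4)+2.
\]
This proves a) and the lower bound in b).

\subsection{The upper bound}
Assume $\cj_d(\delta)<+\infty$. The linear program defining $\cj_d$ has finitely many basic solutions, each linear in $q'(t)$. So we can choose an optimal $K(t)$ measurably. We set:
\[
\bar g=\sum_{i\oplus j=d}K_{ij}\quad\text{and}\quad\bar\ell=\sum_{j\leq d}(K_{dj}+K_{jd}).
\]
Then $q_d'=\bar g-\bar\ell$ and $\bar\ell\leq2\bar g\leq2$, and we have:
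\begin{equation}\label{eq:int}
\int_I(\bar g+\bar\ell)\,|\log q_d|<+\infty.
\end{equation}
In particular $\bar g=\bar\ell=0$ a.e. on $\{q_d=0\}$.

We build a coagulation in which each merger that needs a gap of size at least $d$ picks one uniformly among those present. For $k<d$, set $p_k=q_k$ and $\rho_k=1$. For all $i,j\geq1$, set:
\[
J_{ij}=K_{i\wedge d,\,j\wedge d}\,\rho_i\rho_j,
\]
where $p_k$ and $\rho_k$ are defined for $k\geq d$ by induction, as follows. They vanish on $\{q_d=0\}$. On a connected component $(t_-,t_+)$ of $\{q_d>0\}$:
\begin{equation}\label{eq:lift}
p_k(t)=\int_{t_-}^tg_k(s)\,\e^{-\int_s^t\bar\ell/q_d}\,ds\quad\text{and}\quad\rho_k=\frac{p_k}{q_d}.
\end{equation}
This makes sense because $g_k$ involves only the $\rho_i$ with $i<k$. On $(t_-,t_+)$ we have $p_k'=g_k-\bar\ell\rho_k$.

The function $q_d$ is given by the integral in \eqref{eq:lift} with $\bar g$ in place of $g_k$. If $\sum_{d\leq k<N}\rho_k\leq1$, then $\sum_{d\leq k\leq N}g_k\leq\bar g$, and thus $\sum_{d\leq k\leq N}\rho_k\leq1$. By induction, $\sigma=1-\sum_{k\geq d}\rho_k$ is non-negative. From the definition of $J$:
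\[
\sum_{k\geq d}g_k=\bar g-\sigma(\bar\ell-2K_{dd})-(2\sigma-\sigma^2)K_{dd}=\bar g-\sigma\bar\ell+\sigma^2K_{dd}.
\]
Hence, on $(t_-,t_+)$:
\[
(\sigma q_d)'=\bar g-\bar\ell-\sum_{k\geq d}g_k+(1-\sigma)\bar\ell=-\sigma^2K_{dd}\leq0.
\]
The function $\sigma q_d$ is non-negative and tends to $0$ at $t_-$, so $\sigma=0$ on $\{q_d>0\}$.

It follows that, a.e., $J$ is a probability distribution whose image by truncation at $d$ is $K$, and that $\ell_k=\bar\ell\rho_k$ for $k\geq d$. For such $k$, we have $0\leq p_k\leq q_d$ and $|p_k'|\leq2$ on each component, so $p_k$ is Lipschitz on $I$. Thus $(p,J)$ is a coagulation. By \eqref{eq:dq} and \eqref{eq:dp}, its first $d$ diagonal sections are the given ones. We show in Section \ref{sec:app} that:
\begin{equation}\label{eq:action}
\ca\leq\cj_d(\delta)-1.
\end{equation}
Proposition \ref{prop:build} then gives the upper bound.

\subsection{The Markov property}
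We argue as in \cite{cc}. Let $X$ be a minimizer with $\ci(X)<+\infty$. The increments $\ci_n(X)-\ci_{n-1}(X)$ increase to $\ci(X)$. For $n>d$, the $n$-th increment exceeds the $d$-th by the conditional mutual information between $X_n$ and $(X_1,\ldots,X_{n-d})$ given the $d-1$ variables in between. The stationary Markov chain of order $d-1$ with the same law on $d$ consecutive sites belongs to $\cs^\delta$, and its value of $\ci$ is $\ci_d(X)-\ci_{d-1}(X)$. By minimality, all these conditional mutual informations vanish. So $X$ is this Markov chain. \qed

\section{Proof of Theorem \ref{theo:limit}}\label{sec:proof-limit}

Clearly b) implies a).

\subsection{Proof that c) implies b)}
Conditions (i) and (ii) of Theorem \ref{theo:exist} are preserved by translations and mixtures. So it is enough to check them for $\delta_m(t)=\int_{-\infty}^{t-\log(m)}h_\theta$. For all $m\geq0$ we have:
\[
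\delta_m(t)=\frac1{H(\theta)}\int_{m\e^{-t}}^{+\infty}\frac{w_u(\theta,1-\theta)}u\,du.
\]
By \eqref{eq:w}, the integrand is non-negative and non-increasing in $u$. This gives (i).

Let $a$ and $\phi$ be as in (ii), and extend $\phi$ to $[0,+\infty)$ by the same formula. Since $w$ is homogeneous of degree one in $(u,x,y)$, we get as in \eqref{eq:defect}:
\[
\sum_ma_m\delta_m'(t)=\frac{\e^{-t}}{H(\theta)}\Big(\phi(\theta\e^t)+\phi((1-\theta)\e^t)-\phi(\e^t)\Big).
\]
The lines on which $x$, $y$ or $x+y$ is an integer cut the quadrant into triangles with integer vertices. The function $\phi(x)+\phi(y)-\phi(x+y)$ is affine on each triangle and non-negative at its vertices. So it is non-negative, which gives (ii).

\subsection{Proof that a) implies c)}
The sequence $\e^{\tau_n}$ is regularly varying with index $1$. It therefore has a positive non-decreasing asymptotic inverse $V$, regularly varying with index $1$, see \cite[Sections 1.5 and 1.9]{bgt}. Then $\log V(\e^{\tau_n+x})-\log(n)\to x$ locally uniformly in $x$. Replacing $X_n$ by $\log V(\e^{X_n})$, we may assume that $\tau_n=\log(n)$.

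Let $\nu$ be the image of $G$ by $x\mapsto\e^{-x}$. Let $\chi$ be continuous on $(0,+\infty)$ with support in $[\e^{-C},\e^C]$. The map $v\mapsto w_v(L,R)$ is affine between consecutive integers. So by \eqref{eq:LR}, the quantity $\E[w_v(L,R)\chi(v\e^{-X_0})]$ is bounded in $v>0$ and tends to $\int\chi\,d\nu$ as $v\to\infty$. We deduce that:
\begin{equation}\label{eq:cesaro}
\lim_{T\to\infty}\frac1T\int_0^{+\infty}\E\big[w_v(L,R)\,\chi(v\e^{-X_0})\ind_{\{0\leq X_0\leq T\}}\big]\frac{dv}v=\int\chi\,d\nu.
\end{equation}
Indeed, the indicator can be dropped for $\log(v)\in[C,T-C]$, and the integrand vanishes for $\log(v)\notin[-C,T+C]$.

Consider the locally compact space
\[
\Omega=\{(\alpha,\beta);\ 0<\beta\leq+\infty,\ 0\leq\alpha\leq\beta/2\},
\]
in which the sets $\{\beta\geq\epsilon\}$ are compact. For $u>0$ and $(\alpha,\beta)\in\Omega$, set:
\[
W_u(\alpha,\beta)=\frac{\min(u,\alpha,(\beta-u)^+)}{\alpha\wedge1}\quad\text{if }\alpha>0,\qquad W_u(0,\beta)=\ind_{\{u<\beta\}}.
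\]
In \eqref{eq:cesaro} we substitute $v=u\e^{X_0}$, $\alpha=(L\wedge R)\e^{-X_0}$ and $\beta=(L+R)\e^{-X_0}$. We obtain finite measures $\Lambda_T$ on $\Omega$, which do not depend on $\chi$, such that:
\[
\lim_{T\to\infty}\int_\Omega\hat\chi\,d\Lambda_T=\int\chi\,d\nu,\quad\text{with}\quad
\hat\chi(\alpha,\beta)=\int_0^{+\infty}\chi(u)W_u(\alpha,\beta)\frac{du}u.
\]
We have $W_u\leq\max(1,u)$, and $W_u$ is continuous at each point with $\beta\neq u$. So $\hat\chi$ is continuous, with support in the compact set $\{\beta\geq\e^{-C}\}$. If $\beta\geq\epsilon$ and $u\leq\epsilon/2$, then $W_u\geq u\wedge1$. Taking a non-zero $\chi\geq0$ supported in $(0,\epsilon/2)$, we see that $\Lambda_T(\beta\geq\epsilon)$ stays bounded. Thus $\Lambda_T$ has a vague limit point $\Lambda_\infty$, and:
\[
\nu(du)=\Big(\int_\Omega W_u\,d\Lambda_\infty\Big)\frac{du}u.
\]
If $\alpha=0$ or $\beta=+\infty$, then $\int_0^{+\infty}W_u\,du/u=+\infty$. As $\nu$ is finite, $\Lambda_\infty$ does not charge these points. At any other point, the function $x\mapsto W_{\e^{-x}}(\alpha,\beta)$ is a positive multiple of $h_{\alpha/\beta}(x+\log(\beta))$. So $G$ has a density of the form given in c), for some positive measure $\Lambda$. Integrating in $x$ shows that $\Lambda$ has mass $1$. \qed

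\section{Examples}\label{sec:ex}

\subsection{Three diagonal sections}\label{sec:ex3}
For $d=3$, the extreme rays of the cone of subadditive $(\phi(1),\phi(2),\phi(3))$ are spanned by $(1,0,0)$, $(1,2,0)$, $(1,1,2)$ and $(1,2,3)$. With $\mu_m$ the measure whose distribution function is $\delta_m$, condition (ii) reads:
\[
\mu_2\leq2\mu_1,\qquad2\mu_3\leq3\mu_2,\qquad\mu_2\leq\mu_1+\mu_3.
\]
For $\delta\in\cd_3$, eliminating all the entries of $K$ except $x=K_{11}$ gives:
\[
\cj_3(\delta)=\int_I\min_x\Big(x\,|\log p_2|+(1-x)\,|\log(\delta_2-\delta_3)|\Big),
\]
where $\max(0,1-\delta_2',p_2')\leq x\leq\min(1-\delta_2'/2,\ p_2'+\delta_2')$.

Take $\delta_2(t)=(t+t^2)/2$ and $\delta_3(t)=t^2$. These are obtained by writing twice each term of an independent sequence and shifting at random. Here $p_2=0$ and $x\geq1/2-t$, so $\cj_3(\delta)=+\infty$. Yet $\delta_2$ and $\delta_3$ each satisfy the criterion of \cite{bddf}.

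\subsection{Maximum entropy sequence for $\delta_m(t)=t^{1+(m-1)\theta}$}
Let $\theta\in(0,1)$. These are the diagonal sections of the max-autoregressive sequence $X_n=\max(X_{n-1}^{1/(1-\theta)},Y_n^{1/\theta})$, where the $Y_n$ are independent and uniform. This sequence has no density, so $\ci(X)=+\infty$. Given $X_0=t$, each of $L$ and $R$ exceeds $n$ with probability at most $t^{n\theta}$. By \eqref{eq:LR}, their conditional law satisfies the constraints of $(P^\delta_t)$. For $k\geq2$ we have $p_k(t)=t^{1+(k-2)\theta}(1-t^\theta)^2$. Therefore:
\[
\cl(t)\leq\E\big[\,|\log p_{L+R}(t)|\ \big|\ X_0=t\big]\leq\frac{2|\log(t)|}{1-t^\theta}+2|\log(1-t^\theta)|.
\]
The right-hand side is integrable. So Theorem \ref{theo:main} provides a unique maximum entropy sequence with the same laws of maxima, and all its finite-dimensional laws are absolutely continuous.

\subsection{A maximum entropy sequence which is not mixing}
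Let $\omega$ be a uniform $2$-adic integer. Given $\omega$, let the $X_n$ be independent, with $X_n$ uniform on $B_v=(1-2^{-v},1-2^{-v-1})$, where $v$ is the $2$-adic valuation of $n+\omega$. At a level $t\in B_v$, only the sizes $2^v$ and $2^{v+1}$ occur, and $p_{2^{v+1}}(t)=t-1+2^{-v}$. The only admissible $J$ with a finite objective is the Dirac mass at $(2^v,2^v)$. Hence:
\[
\int_I\cl-1=\sum_{v\geq0}\int_0^{2^{-v-1}}|\log(s)|\,ds-1=\log(4).
\]
By convexity, $\ci(X)\leq\sum_v2^{-v-1}\log(2^{v+1})=\log(4)$. So $X=X^\delta$. This sequence is not mixing, since $\ind_{\{X_n<1/2\}}$ has period $2$.

\section{Appendix - Calculation of the action}\label{sec:app}

We prove \eqref{eq:action} for the coagulation built in Section \ref{sec:proof-finite}. Let $k\geq d$. The function
\[
\ell_k|\log p_k|=\bar\ell\rho_k|\log\rho_k|+\bar\ell\rho_k|\log q_d|
\]
is integrable by \eqref{eq:int}. Since $p_k(0)=p_k(1)=0$, we have $\int_Ip_k'\log(\max(p_k,\epsilon))=0$ for all $\epsilon>0$. We let $\epsilon\downarrow0$ and use monotone convergence, and then argue in the same way with $q_d$. This gives, with all four integrals finite:
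\begin{equation}\label{eq:rev}
\int_Ig_k\log p_k=\int_I\ell_k\log p_k\quad\text{and}\quad\int_I\bar g\log q_d=\int_I\bar\ell\log q_d.
\end{equation}

For all $k\geq1$ we have $p_k=\rho_kq_{k\wedge d}$. As the entries of $K$ are at most $1$, we get, a.e. on $\{J_{ij}>0\}$:
\[
\log\frac{J_{ij}}{p_{i+j}}\leq|\log q_{(i+j)\wedge d}|+\log\rho_i+\log\rho_j-\log\rho_{i+j}.
\]
Multiplying by $J_{ij}$, summing over $i+j\leq N$ and integrating, we obtain:
\[
\ca_N\leq\cj_d(\delta)-(1-\epsilon_N)+E_1(N)+E_2(N),
\]
with:
\[
E_1(N)=\sum_{k=d}^N\int_I(\ell_k-g_k)\log\rho_k\quad\text{and}\quad
E_2(N)=\sum_{k=d}^N\int_Ib^N_k\,|\log\rho_k|.
\]

By \eqref{eq:rev}, we have $E_1(N)=\int_I\sum_{k=d}^N(g_k-\ell_k)\log q_d$. By \eqref{eq:int} and dominated convergence, this tends to $\int_I(\bar g-\bar\ell)\log q_d=0$.

To bound $E_2(N)$, fix $\eta,C>0$. If $|\log\rho_k|>\eta k+C$, then, since $b^N_k\leq\ell_k\leq2\rho_k$:
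\[
b^N_k|\log\rho_k|\leq2\sqrt{\rho_k}\leq2\e^{-(\eta k+C)/2}.
\]
Otherwise $b^N_k|\log\rho_k|\leq(\eta k+C)b^N_k$. Using \eqref{eq:b}, we get:
\[
E_2(N)\leq\eta+C\epsilon_N+2\sum_{k\geq1}\e^{-(\eta k+C)/2}.
\]
Letting $N\to\infty$, then $C\to\infty$ and then $\eta\to0$ shows that $E_2(N)\to0$. As $\ca_N\to\ca$, this proves \eqref{eq:action}.

\end{document}
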